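# On the Relationship between Satisfying Loops of LTL Formulas and Accepting Loops of Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a Büchi automaton for an LTL formula must be if its accepting loops are to mirror the loops that satisfy the formula. Let the formula be in negation normal form, over any number of atoms, with $m$ distinct Until- or Release-subformulas and $x$ distinct Next-subformulas. If every infinite word must label exactly one accepting path, then exactly $2^x(3^m+1)$ states are needed in the worst case. The order $2^x3^m$ remains necessary if we only forbid two accepting loops with the same label. Dropping uniqueness gives an exponential saving: $2^x(2e^{1/3})^{m+o(m)}$ states, where $2e^{1/3}<2.8$, suffice to accept every satisfying lasso without unrolling it. Acceptance is on transitions; moving it to states changes each bound by a factor of at most two.

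## 1 Introduction

A translation from Linear Temporal Logic (LTL) to Büchi automata usually has two parts. A transition system propagates subformulas, and an extra component checks that no eventuality is postponed forever. In the translation of Li, Pu, Zhang, Wang, He and Larsen [10], the extra component is a *process set*. It collects literals until they include an *obligation* of the current formula, and is then emptied. This rests on their central theorem, which judges a loop of the transition system by the literals met in one traversal.

For an obligation with $k$ literals, a process set has about $2^k$ values, whereas a counter has $k$. One might hope that, at this price, the automaton also judges a loop in one traversal. Section 2 shows that it does not. We therefore ask: *how many states does it take to make the accepting loops of the automaton correspond to the satisfying loops of the formula?*

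The question has two readings. An automaton is *tight* if it accepts each satisfying lasso along a lasso of the same shape. One may demand in addition that no word labels two accepting loops. The table gives our answers for the running example $\varphi_k=G(\bigwedge_{i\le k} b_iUc_i)$ and for the worst LTL formula.

| Requirement | $\varphi_k$ | LTL, worst case |
|---|---|---|
| tight, with unique loops | exactly $2^{k-1}$ | $\Theta(2^x3^m)$ |
| tight, upper bound | $(\sqrt e)^{k+o(k)}$ | $2^x(2e^{1/3})^{m+o(m)}$ |
| tight, lower bound | $3^{(k-1)/3}$ | $\Omega((1+3^{1/3})^m)$, with $x=0$ |

Thus, on the running example, a process set has the right size up to a factor of two if loops must be unique. It is exponentially too large otherwise.

Our main result concerns *prophetic* (or backward deterministic) automata, in which every infinite word labels exactly one accepting path. They are tight and have unique loops. We show that the worst-case cost of translating LTL into prophetic Büchi automata is exactly $2^x(3^m+1)$, for all $m$ and $x$.

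### Related Work

Prophetic automata are due to Carton and Michel [4]. Their incomplete variant, the strongly unambiguous automata, has a tractable inclusion problem [3] and is used in probabilistic model checking [5]. The classical LTL tableau [14] is prophetic, but has a generalized Büchi condition; see Preugschat and Wilke [12].

Carton and Michel merge $k$ conditions into one at the cost of a factor of order $2^k$, so our upper bound $2^{k-1}$ is essentially theirs. For LTL their method gives $O(2^x4^m)$ states, the best earlier bound we know. We lower the base to 3 by paying only for pending conditions, and prove the result optimal.

Counting pairs of a set and a subset recalls the breakpoint construction of Miyano and Hayashi [11]. Its base 3 is optimal for general alternating automata [2]. That lower bound does not apply to LTL, where unrestricted Büchi automata need only base 2 [6]. Our lower bounds for unique loops count closed walks by traces of matrices, as in the theory of zeta functions of languages [1].

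Tight Büchi automata were introduced by Schuppan and Biere [13] to obtain shortest counterexamples. They showed that the classical tableau, with its generalized condition, is tight. Jankola and Strejček [8] bound the cost of making an arbitrary Büchi automaton tight, in terms of its number of states. Our tight construction covers all permutations by a few random choices, a device also used for permutation problems; compare [9].

### Organization of the paper

Section 2 presents the running example and Section 3 fixes definitions. Section 4 contains the constructions and bounds. Section 5 compares them with process sets, and Section 6 concludes. The longer proofs are in the appendix.

## 2 A Running Example

Consider
$$\varphi_k=G(b_1Uc_1\wedge\dots\wedge b_kUc_k),\qquad k\ge1.$$
The case $k=2$ is the example of [10]. Every formula reachable from $\varphi_k$ in their transition system has the single obligation $\{c_1,\dots,c_k\}$.

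For $I\subseteq\{1,\dots,k\}$, let $\omega_I=\{c_i: i\in I\}\cup\{b_i:i\notin I\}$. For $k\ge3$, take
$$\eta=\omega_{\{1,2\}}\,\omega_{\{2,3\}}\cdots\omega_{\{k,1\}}.$$
One traversal of $\eta$ meets the obligation. On $\eta^\omega$, however, the process set is emptied exactly every $k-1$ steps. Since $|\eta|=k$, an accepting loop needs $k-1$ traversals.

For $k=2$ there is a better automaton with two states. Its state predicts which of $c_1,c_2$ will hold first, with ties going to $c_1$. A transition is accepting if both atoms hold or the prediction changes. Each word $\eta$ with $\eta^\omega\models\varphi_2$ then labels exactly one accepting loop.

The number of such words of length $\ell$ is
$$(3^\ell-1)^2=9^\ell+1^\ell-2\cdot3^\ell .$$
The matrix counting the transitions of the automaton is $\left(\begin{smallmatrix}7&6\\2&3\end{smallmatrix}\right)$, with eigenvalues $9$ and $1$. We shall see that every automaton for $\varphi_2$ with unique loops has these two eigenvalues.

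## 3 Büchi Automata, LTL and Marked Transition Systems

### 3.1 Büchi Automata

A *Büchi automaton* has a finite set $Q$ of states, a set of initial states, and transitions $\delta\subseteq Q\times\Sigma\times Q$, some of which are accepting.

An infinite path is *accepting* if it uses accepting transitions infinitely often. It may start in any state. A word is *accepted* if it labels an accepting path from an initial state.

A *loop* is a nonempty finite sequence of consecutive transitions that ends in its first state. It is accepting if it contains an accepting transition.

**Definition 1.** A Büchi automaton is

1. *tight* if, whenever it accepts $v\eta^\omega$, some path labelled $v$ leads from an initial state to the first state of an accepting loop labelled $\eta$;
2. *loop-unambiguous* if each finite word labels at most one accepting loop;
3. *strongly unambiguous* if each infinite word labels at most one accepting path;
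4. *prophetic* if each infinite word labels exactly one accepting path.

Clearly (4) implies (3), and (3) implies (2). Also (3) implies (1): on the accepting path of $v\eta^\omega$, the tails after $v$ and after $v\eta$ have the same label, so they are equal.

Acceptance on states is a special case, obtained by declaring the transitions that leave accepting states to be accepting. Conversely, adding a bit that predicts whether the next transition is accepting moves acceptance to states. This doubles the size and preserves all four properties.

### 3.2 Linear Temporal Logic

Formulas are built from literals and constants by $\wedge,\vee,X,U,R$, with the usual semantics and with $G\psi=\mathsf{False}\,R\,\psi$. The alphabet is $\Sigma=2^{AP}$, where $AP$ is the set of atoms of the formula. For $\xi=\omega_0\omega_1\cdots$ we write $\xi_i=\omega_i\omega_{i+1}\cdots$. An automaton *for* $\lambda$ accepts exactly the models of $\lambda$.

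An *$(m,x)$-formula* has $m$ distinct subformulas with root $U$ or $R$, and $x$ distinct subformulas with root $X$.

### 3.3 Marked Transition Systems

**Definition 2.** A *marked transition system* has states, initial states and transitions as above, and a finite set $K$ of *marks*. Each transition carries a subset of $K$. Each state $q$ has a *pending set* $S(q)\subseteq K$, and every transition leaving $q$ carries all marks outside $S(q)$. An infinite path is *fair* if it carries each mark infinitely often.

A system with at most one mark is a Büchi automaton, in which the transitions carrying all marks are accepting.

Our running example has a one-state system $T_k$, with all $k$ marks pending. It has a transition for each letter that satisfies $\bigwedge_i(b_i\vee c_i)$. That transition carries mark $i$ if $c_i$ holds.

For a general $(m,x)$-formula $\lambda$ we use the classical tableau. Let $E$ consist of $\lambda$, its Until- and Release-subformulas, and all $\psi$ such that $X\psi$ is a subformula. Then $|E|\le m+x+1$.

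For a letter $\omega$ and a set $\Delta\subseteq E$, define $(\omega,\Delta)\models\psi$ by the expansion laws. Literals are evaluated in $\omega$, Boolean connectives as usual, and:

- $X\psi_1$ holds iff $\psi_1\in\Delta$;
- $\psi=\psi_1U\psi_2$ holds iff $\psi_2$ holds, or $\psi_1$ holds and $\psi\in\Delta$;
- $\psi=\psi_1R\psi_2$ holds iff $\psi_2$ holds and, in addition, $\psi_1$ holds or $\psi\in\Delta$.

**Definition 3 (the system $T_\lambda$).** The states are the subsets of $E$, and those containing $\lambda$ are initial. There is a transition $\Gamma\xrightarrow{\omega}\Delta$ iff $\Gamma=\{\psi\in E:(\omega,\Delta)\models\psi\}$. The marks are the $m$ Until- and Release-subformulas:

- $\psi_1U\psi_2$ is pending at $\Gamma$ iff it belongs to $\Gamma$. The transition carries it iff it is not pending or $(\omega,\Delta)\models\psi_2$.
- $\psi_1R\psi_2$ is pending at $\Gamma$ iff it does not belong to $\Gamma$. The transition carries it iff it is not pending or $(\omega,\Delta)\not\models\psi_2$.

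Each set of marks is the pending set of at most $2^{x+1}$ states. The next lemma is standard; a proof is included for completeness.

**Lemma 1.** *Every word $\xi$ labels exactly one fair path of $T_\lambda$. Its $i$-th state is $\{\psi\in E:\xi_i\models\psi\}$.*

## 4 Loop-Preserving Büchi Automaton Constructions

We first merge the marks without duplicating any fair path, and show by counting loops that the result is optimal. We then give up uniqueness and obtain smaller tight automata.

### 4.1 Büchi Automata with Unique Loops

The two-state automaton of Section 2 merges two marks using one bit of prediction. That bit can be saved at every state where one of the two marks is not pending.

**Lemma 2 (Merging).** *For every marked transition system $T$ there is a Büchi automaton with*
$$\sum_{q}2^{\max(|S(q)|-1,\,0)}$$
*states whose accepting paths are in bijection with the fair paths of $T$. The bijection preserves the label of a path and whether its first state is initial.*

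### 4.2 Counting Satisfying Loops

For a formula $\lambda$, let $N_\lambda(\ell)$ be the number of words $\eta\in\Sigma^\ell$ with $\eta^\omega\models\lambda$.

**Lemma 3 (Counting).** *Let $\lambda=G\psi$, and suppose that for all $\ell\ge1$,*
$$N_\lambda(\ell)=z_1^\ell+\dots+z_s^\ell-y_1^\ell-\dots-y_t^\ell .$$
*Here the $z_i,y_j$ are nonzero complex numbers, repetitions are allowed, and no $z_i$ equals any $y_j$. Then every loop-unambiguous automaton for $\lambda$ has at least $s$ states.*

This settles the running example.

**Theorem 1 (A Single Obligation).** *For $k\ge1$, the formula $\varphi_k$ has a strongly unambiguous automaton with $2^{k-1}$ states. No loop-unambiguous automaton for it is smaller.*

*Proof.* For the upper bound, apply Lemma 2 to $T_k$.

For the lower bound, fix $i$. The pair $(b_i,c_i)$ has three permitted values at each position, and just one sequence of such values avoids $c_i$. Hence
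$$N_{\varphi_k}(\ell)=(3^\ell-1)^k=\sum_{j=0}^k(-1)^{k-j}\binom kj(3^j)^\ell .$$
The positive coefficients sum to $2^{k-1}$, and Lemma 3 applies. ∎

For general formulas we need eventualities that can be switched on and off. For $k,x\ge0$, let
$$\psi_{k,x}=G\Big((\neg d\vee X^xd)\wedge\bigwedge_{i=1}^k(\neg r_i\vee b_iUc_i)\Big).$$
This is a $(k+1,x)$-formula.

**Lemma 4.** *Every loop-unambiguous automaton for $\psi_{k,x}$ has at least $2^x(3^k+1)/2$ states.*

### 4.3 Central Theorem for General Formulas

**Theorem 2 (Central Theorem).** *Let $m,x\ge0$.*

1. *Every $(m,x)$-formula has a prophetic Büchi automaton with at most $2^x(3^m+1)$ states.*
2. *Some $(m,x)$-formula has no prophetic Büchi automaton with fewer states.*
3. *If $m\ge1$, some $(m,x)$-formula has no loop-unambiguous Büchi automaton with fewer than $2^x(3^{m-1}+1)/2$ states.*

The bounds in parts 1 and 3 differ by a factor below six. The worst case is therefore $\Theta(2^x3^m)$ for every class between the prophetic and the loop-unambiguous automata. This includes the strongly unambiguous automata, and the tight automata with unique loops.

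### 4.4 Tight Büchi Automata

Suppose that $k$ marks arrive in random order along a loop. A process set holds almost no information at the two ends of the loop, but about $k$ bits in the middle. We spread this load by checking and clearing different marks at different times. A mark cleared recently is probably absent, and one cleared long ago is probably present. We then keep only the probable process sets.

Fix a marked transition system $T$ with $k\ge1$ marks. Let $w$ be one of the following functions on $[0,1]$:
$$w_1(p)=p,\qquad w_2(p)=\begin{cases}p&p\le1/3,\\ 1/3&1/3\le p\le 2/3,\\ p/2&p\ge2/3.\end{cases}$$

A *schedule* is a map $\theta:K\to\mathbb Z_k$. It says that mark $j$ is checked at step $\theta(j)$ of a cyclic clock. Just before step $t$, the age of the last check of $j$ is
$$a_{\theta,t}(j)=(t-1-\theta(j))\bmod k\ \in\{0,\dots,k-1\}.$$
With $p_j=a_{\theta,t}(j)/k$, the *weight* of a set $P\subseteq K$ is
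$$W_{\theta,t}(P)=\prod_{j\in P}w(p_j)\prod_{j\notin P}w(1-p_j).$$

An *arrival order* is a bijection $\sigma:K\to\mathbb Z_k$, and $a_{\sigma,t}$ is defined in the same way. The marks that have arrived since their last check form the set
$$P_t(\sigma,\theta)=\{j: a_{\sigma,t}(j)<a_{\theta,t}(j)\}.$$

**Lemma 5 (Schedules).** *Let $\gamma=1/2$ if $w=w_1$, and $\gamma=\ln2+1/3$ if $w=w_2$. There are a number $L=\gamma k+O(\sqrt k\,\ln^{3/2}(2k))$ and a set $\Theta$ of at most $k^2$ schedules with the following property. For every arrival order $\sigma$, some $\theta\in\Theta$ satisfies*
$$W_{\theta,t}(P_t(\sigma,\theta))\ge e^{-L}\quad\text{for all }t\in\mathbb Z_k .$$

**Definition 4 (staggered automaton).** The states of $\mathcal S(T)$ are the tuples $(q,\theta,t,P\cap S(q))$, where $q$ is a state of $T$, $\theta\in\Theta$, $t\in\mathbb Z_k$ and $W_{\theta,t}(P)\ge e^{-L}$. Such a state is initial if $q$ is.

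Let $q\xrightarrow\omega q'$ be a transition of $T$ with set of marks $M$. Let $0\le h\le k$ and $C=\theta^{-1}(\{t,\dots,t+h-1\})$. There is a transition
$$(q,\theta,t,D)\xrightarrow\omega(q',\theta,t+h,D')$$
between two states whenever
$$C\subseteq D\cup M\qquad\text{and}\qquad D'\subseteq(D\setminus C)\cup M .$$
It is accepting if it can be obtained with $h>0$.

**Lemma 6 (Soundness).** *Every accepting path of $\mathcal S(T)$ projects to a fair path of $T$.*

**Lemma 7 (Completeness).** *Every fair path of $T$ is the projection of an accepting path of $\mathcal S(T)$. If the fair path is a stem followed by a repeated loop, the accepting path can be chosen with a stem and a loop of the same lengths.*

Counting the states gives the second construction.

**Theorem 3 (Correctness and Complexity).** *The formula $\varphi_k$ has a tight automaton with at most $e^{k/2+o(k)}$ states. For $m\ge1$, every $(m,x)$-formula has a tight automaton with at most $2^x(2e^{1/3})^{m+o(m)}$ states, where the $o(m)$ term depends only on $m$.*

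Since $\sqrt e<2$ and $2e^{1/3}<3$, these bounds are exponentially below the lower bounds of Theorems 1 and 2. Tightness alone still has an exponential cost.

**Theorem 4.** *Every tight automaton for $\varphi_k$ has at least $3^{(k-1)/3}$ states. Every tight automaton for $\psi_{k,0}$ has at least $3^{-1/3}(1+3^{1/3})^k$ states.*

## 5 Discussion

The process set of [10] is emptied as soon as possible, so the time of each reset depends on the previous one. This is why it can drift against a periodic input. The automaton of Lemma 2 cannot drift, because its extra bits are determined by the future of the path. The staggered automaton instead guesses a clock that runs in step with the loop. Several guesses may succeed, and Theorem 1 shows that, for large $k$, no automaton so small can have unique loops.

For general formulas we started from the tableau rather than from the normal-form transition system of [10]. A word may satisfy several clauses of a normal form, which would destroy uniqueness before acceptance is considered.

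Our bounds count temporal subformulas, and the witnesses use a number of atoms linear in $m$. We make no optimality claim for a fixed set of atoms, or in terms of the total length of the formula.

## 6 Conclusion

Unrestricted Büchi automata for LTL need only base 2 in the number of Until- and Release-subformulas. Unique loops raise the base to exactly 3, and the worst case for prophetic automata is exactly $2^x(3^m+1)$ states. For tight automata the base lies strictly in between, in the interval from $1+3^{1/3}\approx2.44$ to $2e^{1/3}\approx2.79$. We have not determined its value.

## A Proofs

### A.1 Proof of Lemma 1

By the expansion laws, the stated sequence is a path. It is fair, because the right argument of a true Until eventually holds, and the right argument of a false Release eventually fails.

Conversely, let $\Gamma_0,\Gamma_1,\dots$ be a fair path labelled $\xi$. Write $v_i(\psi)$ for the statement $(\omega_i,\Gamma_{i+1})\models\psi$. For $\psi\in E$ it is equivalent to $\psi\in\Gamma_i$. We show by induction on $\psi$ that, for all $i$, $v_i(\psi)$ holds iff $\xi_i\models\psi$.

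Literals, constants and Boolean connectives are immediate. For Next, use $v_i(X\psi_1)\Leftrightarrow v_{i+1}(\psi_1)$. For $\psi=\psi_1U\psi_2$, the induction hypothesis gives
$$v_i(\psi)\iff \xi_i\models\psi_2\ \text{ or }\ \big(\xi_i\models\psi_1\text{ and }v_{i+1}(\psi)\big).$$
If $\xi_i\models\psi$, then $v_i(\psi)$ follows by backward induction from the position witnessing $\psi_2$.

Suppose instead that $v_i(\psi)$ holds and $\xi_i\not\models\psi$. Then $\xi_i\not\models\psi_2$, so $\xi_i\models\psi_1$ and $v_{i+1}(\psi)$ holds, while $\xi_{i+1}\not\models\psi$. The situation repeats forever. The mark $\psi$ is then never carried again, contradicting fairness.

For Release, negate both $v_i$ and the satisfaction relation and use the same argument. ∎

### A.2 Proof of Lemma 2

Suppose that $T$ has two distinct marks $y,z$. We build a system $T'$ in which they are replaced by one mark $*$.

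*States.* These are the pairs $(q,s)$ where $s\in\{y,z\}$ is *allowed* at $q$:

- if $y,z\in S(q)$, both values are allowed;
- if $y\notin S(q)$, only $y$ is allowed;
- if $y\in S(q)$ and $z\notin S(q)$, only $z$ is allowed.

The pair is initial if $q$ is. Its pending set is $S(q)\setminus\{y,z\}$, together with $*$ if $S(q)$ meets $\{y,z\}$.

*Transitions.* Let $\tau=(q,\omega,q')$ be a transition of $T$. If it carries $y$ or $z$, define $f(\tau)$ as follows. When only one value is allowed at $q$, take that value. Otherwise take $y$ if $\tau$ carries $y$, and $z$ if not. In all cases $\tau$ carries $f(\tau)$.

There is a transition $(q,s)\xrightarrow\omega(q',s')$ if $f(\tau)$ is defined and $s=f(\tau)$, or if $f(\tau)$ is undefined and $s=s'$. It inherits the marks of $\tau$ other than $y,z$. It carries $*$ iff $\tau$ carries both $y$ and $z$, or $s\ne s'$. If $*$ is not pending, then $\tau$ carries both marks, so $T'$ satisfies Definition 2.

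*Fair paths project to fair paths.* Take a fair path of $T'$. If infinitely many of the underlying transitions carry both $y$ and $z$, we are done. Otherwise $s$ changes infinitely often in each direction. A transition that changes $s$ carries the old value of $s$, so again both marks recur.

*Fair paths lift uniquely.* Take a fair path $\tau_0\tau_1\cdots$ of $T$. In any lift, $s_i$ must equal $f(\tau_j)$ for the least $j\ge i$ at which $f$ is defined. This value is allowed at the $i$-th state, since $j=i$ whenever only one value is allowed there. So there is exactly one lift.

If this lift were not fair, then eventually $s$ would be constant and no transition would carry both $y$ and $z$. A later transition $\tau$ carrying the mark in $\{y,z\}\setminus\{s\}$ would have $f(\tau)\neq s$, which is impossible.

*Size.* A state with $y,z\in S(q)$ gets two copies, each with $|S(q)|-1\ge1$ pending marks. Any other state gets one copy, with $|S(q)|$ pending marks. Hence the sum in the lemma is the same for $T$ and $T'$. Repeat the step until at most one mark remains. The sum is then the number of states. ∎

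### A.3 Proof of Lemma 3

Delete the unreachable states. We claim that $\eta$ labels an accepting loop iff $\eta^\omega\models\lambda$.

If $\eta$ labels an accepting loop, then $v\eta^\omega\models G\psi$ for some $v$, and hence $\eta^\omega\models G\psi$.

Conversely, let $\eta^\omega$ be accepted. On its accepting path, some state recurs infinitely often at multiples of $|\eta|$. So some power $\eta^j$ labels an accepting loop. Rotating this loop by $|\eta|$ steps gives an accepting loop with the same label, and therefore the same loop. Thus it is the $j$-th power of an accepting loop labelled $\eta$.

By the claim and loop-unambiguity, there are exactly $N_\lambda(\ell)$ accepting loops of length $\ell$. Let $A_{pq}$ be the number of transitions from $p$ to $q$, and $B_{pq}$ the number of non-accepting ones. Then
$$\operatorname{tr}A^\ell-\operatorname{tr}B^\ell=N_\lambda(\ell)\qquad(\ell\ge1).$$

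Each trace is the sum of the $\ell$-th powers of the eigenvalues, with algebraic multiplicity. The sequences $(z^\ell)_{\ell\ge1}$ for distinct nonzero $z$ are linearly independent. So if $z$ occurs $\mu\ge1$ times among $z_1,\dots,z_s$, its multiplicity in $A$ exceeds its multiplicity in $B$ by $\mu$. Hence $A$ has dimension at least $s$. ∎

### A.4 Proof of Lemma 4

The conjuncts of $\psi_{k,x}$ use disjoint sets of atoms, so their loop counts multiply.

*The formula $G(\neg r\vee bUc)$.* Use a deterministic graph with states $0$ and $1$, where $1$ means that a request is open.

- The four letters containing $c$ lead from both states to $0$.
- The letter $\{r,b\}$ leads from both states to $1$.
- The letter $\{b\}$ fixes both states.
- The letter $\emptyset$ fixes $0$ and is not enabled at $1$.
- The letter $\{r\}$ is never enabled.

If $\eta$ labels a loop visiting $0$, then every request in $\eta^\omega$ is answered, so the formula holds.

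Conversely, let $\eta^\omega$ satisfy the formula. If $\eta$ contains $c$, the state after that letter must be $0$. From there the walk around $\eta$ is determined, is never blocked, and returns to $0$. If $\eta$ contains no $c$, it contains no $r$, and its only loop visiting $0$ stays at $0$.

So satisfying words correspond bijectively to loops visiting $0$. The matrix of the graph is $\left(\begin{smallmatrix}6&1\\4&2\end{smallmatrix}\right)$, with eigenvalues $\alpha=4+2\sqrt2$ and $\bar\alpha=4-2\sqrt2$. Exactly $2^\ell$ loops avoid $0$. The count is therefore $\alpha^\ell+\bar\alpha^\ell-2^\ell$.

*The formula $G(\neg d\vee X^xd)$.* A periodic bit sequence with $d_i\le d_{i+x}$ for all $i$ has $d_i=d_{i+x}$ for all $i$. The count is thus $2^{\gcd(\ell,x)}$. For $x\ge1$ this equals $\operatorname{tr}\Pi^\ell$, where $\Pi$ is the permutation matrix of the cyclic shift on $\{0,1\}^x$. For $x=0$ it is $2^\ell$. In both cases it has the form $\sum_\zeta\zeta^\ell$, for a list of $2^x$ nonzero numbers of equal modulus.

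*The product.* We obtain
$$N_{\psi_{k,x}}(\ell)=(\alpha^\ell+\bar\alpha^\ell-2^\ell)^k\sum_\zeta\zeta^\ell .$$
Expanding gives $2^x3^k$ terms $(-1)^h(\zeta\,\alpha^i\bar\alpha^j2^h)^\ell$ with $i+j+h=k$. The number of terms with $h$ even is
$$2^x\,\frac{(2+1)^k+(2-1)^k}{2}=2^x\,\frac{3^k+1}2 .$$

It remains to exclude cancellation. If two terms have equal bases, taking moduli shows that their factors $\alpha^i\bar\alpha^j2^h$ are equal. The norm of this factor in $\mathbb Q(\sqrt2)$ is $8^{i+j}4^h=2^{3k-h}$, which determines $h$. So equal bases have equal signs, and Lemma 3 applies. ∎

### A.5 Proof of Theorem 2

*Part 1.* Apply Lemma 2 to $T_\lambda$. By Lemma 1 the result is a prophetic automaton for $\lambda$. Its size is at most
$$2^{x+1}\Big(1+\sum_{j=1}^m\binom mj2^{j-1}\Big)=2^x(3^m+1).$$

*Part 3.* Apply Lemma 4 to $\psi_{m-1,x}$.

*Part 2.* Write $u_i=b_iUc_i$, and consider the $(m,x)$-formula
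$$\lambda=a\vee\Big(g\wedge X^xd\wedge\bigwedge_{i=1}^m u_i\Big).$$
Let $\mathcal A$ be a prophetic automaton for $\lambda$. Delete the states from which no accepting path starts. Define the *type* of a word to be its truth values for $\lambda$, for $u_1,\dots,u_m$, and for $X^jd$ with $0\le j<x$.

We first show that each state determines a type. Suppose that the accepting paths of $\xi$ and $\xi'$ both start in $q$. For any finite word $v$, the accepting path of $v\xi$ is in $q$ after $v$. Replacing its tail gives the accepting path of $v\xi'$. Hence $v\xi\models\lambda$ iff $v\xi'\models\lambda$. Now choose $v$ in three ways.

- The empty word tests $\lambda$.
- If $v$ consists of $x+1$ copies of $\{g,d,b_i\}\cup\{c_j:j\ne i\}$, then $v\xi\models\lambda$ iff $\xi\models u_i$.
- If $j<x$ and $v$ consists of $x-j$ copies of $\{g,c_1,\dots,c_m\}$, then $v\xi\models\lambda$ iff $\xi\models X^jd$.

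So $\xi$ and $\xi'$ have the same type, which we call the type of $q$. For $\beta\in\{0,1\}$, let $Q_\beta$ be the set of states whose type gives $\lambda$ the value $\beta$.

We turn $Q_\beta$ into an automaton $\mathcal B_\beta$ for $\psi_{m,x}$, with all states initial. For a letter $\omega$ of that formula, obtain $\hat\omega$ by deleting all atoms $r_i$, and adding $a$ if $\beta=1$. For $q,q'\in Q_\beta$, put $q\xrightarrow\omega q'$ in $\mathcal B_\beta$ when:

1. $q\xrightarrow{\hat\omega}q'$ is a transition of $\mathcal A$;
2. for each $r_i\in\omega$, the type of $q$ makes $u_i$ true;
3. if $x\ge1$ and $d\in\omega$, the type of $q'$ makes $X^{x-1}d$ true.

The transition is accepting iff the transition of $\mathcal A$ is.

An accepting path of $\mathcal B_\beta$ on $\xi$ must follow the unique accepting path of $\mathcal A$ on $\hat\xi$. That path stays in $Q_\beta$, since $g$ is always false and $a$ always has the value $\beta$. Its $i$-th state has the type of $\hat\xi_i$. So it meets conditions 2 and 3 everywhere iff $\xi\models\psi_{m,x}$.

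Thus $\mathcal B_\beta$ is a strongly unambiguous automaton for $\psi_{m,x}$. By Lemma 4, each of the disjoint sets $Q_0,Q_1$ has at least $2^x(3^m+1)/2$ elements. ∎

### A.6 Proof of Lemma 5

Fix $\sigma$ and $t$, and choose the values $\theta(j)$ independently and uniformly. Then $-\ln W_{\theta,t}(P_t(\sigma,\theta))$ is a sum of $k$ independent variables, one for each mark. The argument of $w$ in each is at least $1/k$, and $p/2\le w(p)\le1$. So each variable lies in $[0,\ln(2k)]$.

The ages $a_{\sigma,t}(j)$ take each of the values $0,\dots,k-1$ once. Hence exactly $a$ of them are smaller than a given $a$. Put $F(p)=-p\ln w(p)$ and $F(0)=0$. The expectation of the sum is
$$\mu=\sum_{a=0}^{k-1}\big(F(a/k)+F(1-a/k)\big)=2k\int_0^1F(p)\,dp+O(1),$$
because $F$ has bounded variation. It does not depend on $\sigma$ or $t$.

For $w_1$ the integral is $1/4$. For $w_2$, the three intervals contribute
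$$\Big(\frac{\ln3}{18}+\frac1{36}\Big)+\frac{\ln 3}6+\Big(\frac{\ln2}2-\frac{2\ln3}9+\frac5{36}\Big)=\frac{\ln2}2+\frac16 .$$
In both cases $\mu=\gamma k+O(1)$.

By Hoeffding's inequality [7], a sum of $k$ independent variables in $[0,b]$ exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(kb^2))$. Take $L=\mu+\sqrt k\,\ln^{3/2}(2k)$. For each $t$, the weight is below $e^{-L}$ with probability at most $(2k)^{-2}$. So a random schedule works for $\sigma$, at all times $t$, with probability at least $1/2$.

Now choose $k^2$ schedules independently. The probability that some $\sigma$ is served by none of them is at most $k!\,2^{-k^2}<1$. ∎

### A.7 Proof of Lemma 6

Choose a value $h$ for each transition of the accepting path, positive infinitely often. The clock then passes through every value infinitely often, so each mark $j$ belongs to $C$ infinitely often.

Suppose that $j\notin M$ from some point on. After the next transition with $j\in C$ we have $j\notin D$, and this remains true forever. The following transition with $j\in C$ violates $C\subseteq D\cup M$. ∎

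### A.8 Proof of Lemma 7

Given an arrival order $\sigma$, choose $\theta$ by Lemma 5. Write $P_t=P_t(\sigma,\theta)$ and $[q,t]=(q,\theta,t,P_t\cap S(q))$. Each $[q,t]$ is a state of $\mathcal S(T)$.

*Claim.* Let $0\le h\le k$. If $q\xrightarrow\omega q'$ carries all marks in $\sigma^{-1}(\{t,\dots,t+h-1\})$, then $[q,t]\xrightarrow\omega[q',t+h]$ is a transition obtained with this $h$.

The inclusions of Definition 4 need only be checked for marks $j\notin M$. Such a mark lies in $S(q)$, and $\sigma(j)$ is none of the $h$ steps. Consider one of these steps, $u$.

- If $\theta(j)\ne u$, both ages of $j$ increase by one. So $j\in P_{u+1}$ iff $j\in P_u$.
- If $\theta(j)=u$, then $a_{\theta,u}(j)=k-1>a_{\sigma,u}(j)$ and $a_{\theta,u+1}(j)=0$. So $j\in P_u$ and $j\notin P_{u+1}$.

The second case arises once if $j\in C$, and never otherwise. Thus $j\in C$ implies $j\in P_t\setminus P_{t+h}$, while for $j\notin C$ membership is unchanged. This proves the claim.

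To lift an arbitrary fair path, take any $\sigma$ and start with $t=0$. Use $h=1$ when the current transition carries $\sigma^{-1}(t)$, and $h=0$ otherwise. By fairness, $h=1$ infinitely often.

For a stem followed by a repeated loop, assign each mark to a transition of the loop that carries it. Let $\sigma$ number the marks $0,\dots,k-1$ in the order of their transitions, breaking ties arbitrarily. On the stem use $t=0$ and $h=0$. On each transition of the loop, let $h$ be the number of marks assigned to it. These numbers sum to $k$. If the loop starts at $q$, one traversal therefore leads from $[q,0]$ back to $[q,0]$ through an accepting transition. ∎

### A.9 Proof of Theorem 3

In $T_k$ and in $T_\lambda$, the state of a fair path depends only on the remaining suffix. So the fair path of a model $v\eta^\omega$ is a stem labelled $v$ followed by a repeated loop labelled $\eta$. By Lemmas 6 and 7, $\mathcal S(T_k)$ and $\mathcal S(T_\lambda)$ are tight automata for $\varphi_k$ and $\lambda$. It remains to count their states.

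For $T_k$ use $w_1$. For fixed $\theta$ and $t$, the weights of all sets sum to 1, so at most $e^L$ sets have weight at least $e^{-L}$. There are at most $k^3e^L=e^{k/2+o(k)}$ states.

For $T_\lambda$ use $w=w_2$ and $k=m$. Fix $\theta$ and $t$, and put $\bar w(p)=\max(w(p),w(1-p))$. On each of the three intervals,
$$w(p)+w(1-p)+\bar w(p)=1 .$$
Give each pair $(S,D)$ with $D\subseteq S\subseteq K$ the weight
$$\prod_{j\in D}w(p_j)\prod_{j\in S\setminus D}w(1-p_j)\prod_{j\notin S}\bar w(p_j).$$
These weights sum to 1, and the weight of $(S,P\cap S)$ is at least $W_{\theta,t}(P)$. So at most $e^L$ pairs $(S(q),D)$ occur in states with the given $\theta$ and $t$.

Each pending set belongs to at most $2^{x+1}$ states $q$. The total is at most
$$2^{x+1}m^3e^L=2^x(2e^{1/3})^{m+o(m)}.\qquad∎$$

### A.10 Proof of Theorem 4

*The formula $\varphi_k$.* Consider the $3^k$ ordered partitions $(I_1,I_2,I_3)$ of $\{1,\dots,k\}$, with empty parts allowed. For each, tightness gives an accepting loop labelled $\omega_{I_1}\omega_{I_2}\omega_{I_3}$ at an initial state. Its *signature* consists of the three states at which its segments start, and the index of a segment containing an accepting transition.

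Suppose that two different partitions have the same signature. Choose $i$ on which they differ. For each of the three segments, at least one of the two loops avoids $c_i$ there. Joining such segments gives a loop at an initial state that avoids $c_i$. It is accepting, because both versions of the indexed segment contain an accepting transition. The automaton then accepts a word violating $\varphi_k$.

So all signatures are distinct, and $3|Q|^3\ge3^k$.

*The formula $\psi_{k,0}$.* For $I\subseteq J\subseteq\{1,\dots,k\}$, let $\omega^J_I=\{r_i,b_i:i\in J\}\cup\{c_i:i\in I\}$. For each ordered partition $(I_1,I_2,I_3)$ of $J$, choose an accepting loop at an initial state with the three segments
$$\omega^J_{I_1}\omega^J_\emptyset,\qquad\omega^J_{I_2}\omega^J_\emptyset,\qquad\omega^J_{I_3}\omega^J_\emptyset .$$
Let $Q_J$ be the set of states at which segments of these loops start. The preceding argument gives $|Q_J|\ge3^{(|J|-1)/3}$.

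The sets $Q_J$ are pairwise disjoint. Indeed, suppose that $q\in Q_J\cap Q_{J'}$ and $i\in J\setminus J'$. Then $q$ is reached from an initial state by a word ending in $\omega^J_\emptyset$, which contains $r_i$ but not $c_i$. From $q$ there is an accepting loop without $c_i$. The automaton would thus accept a word with an unanswered request.

Summing over $J$ gives
$$|Q|\ge\sum_J3^{(|J|-1)/3}=3^{-1/3}(1+3^{1/3})^k.\qquad∎$$
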